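# A noise threshold for kd-tree discovery of a blackbox boundary, or how a few bad spots can rot the whole potato

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kd-tree method of Rouquier, Alvarez, Reuillon and Wuillemin approximates a subset of $[0,1)^n$ at precision $\varepsilon$ by dividing adjacent zones with opposite labels. We study it when each call to the oracle is wrong independently with probability $p\le 1/2$. For large $n$, and under regularity assumptions that hold for convex bodies, the error rate that its stopping criterion can tolerate has order $n^{-2}$. If $p\le 1/(25n^2)$ and the smaller zone of a pair is never divided on account of the larger one, the expected number of calls is $O(\varepsilon^{1-n})$ and the output converges to the set. If $p\ge(2+o(1))/n^2$, every order of divisions needs $\Omega(\varepsilon^{-n})$ calls on average and mislabels a positive volume. For the original order of divisions we prove that the tolerance is positive, without determining its order in $n$.

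**Key words.** kd-tree, blackbox, noisy oracle, boundary approximation, percolation, phase transition

## 1. Introduction

### 1.1. Motivation

Rouquier, Alvarez, Reuillon and Wuillemin [1] represent a set $V$, known through a membership oracle, by a kd-tree. Each zone takes the label of one random point. Adjacent zones with opposite labels are divided until their sides have length $\varepsilon$. For regular sets this costs about $\varepsilon^{1-n}\log(1/\varepsilon)$ calls, against $\varepsilon^{-n}$ for a grid.

Their oracle is exact. In viability analysis, which motivates their work, the oracle is a simulation and may fail, for instance when a random search misses a suitable control. We ask: *how often may the oracle lie before the method stops gaining a dimension?*

The difficulty is a feedback loop. A wrong label looks like a piece of boundary, so the tree is refined around it. Refining takes new calls, and some of these are wrong too. Since lies occur at all scales, it is not clear that any fixed error rate is safe.

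### 1.2. Peeling with an unreliable oracle

We prove the following, under the hypotheses on $V$ listed in Section 4.

1. For $n\ge2$ and $p\le1/(25n^2)$, a one-line change to the division rule gives an expected cost of $O(\varepsilon^{1-n})$ (Theorem 5.1). With high probability the output is correct except near $\partial V$ and on small islands (Theorem 4.1).
2. For $\lambda>2$, large $n$ and $\lambda/n^2\le p\le1/2$, no division rule works. Even the smallest tree meeting the stopping criterion of [1] has $\Omega(\varepsilon^{-n})$ leaves on average (Theorem 5.3).
3. For $p$ below a positive constant depending on $n$, the unmodified algorithm costs $O(\varepsilon^{1-n-Cp}\log(1/\varepsilon))$ on average, with $C=C(n)$ (Theorem 5.4). It therefore has two phases in every dimension $n\ge3$.

As a consequence, we find the asymptotic number of repeated calls that the method needs at a fixed noise level (Section 6).

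Noisy boundaries are a classical subject in active learning [2, 3]. The methods there are designed around the noise, and use penalized fits or noisy bisection. The graph algorithm of [4] repeats each query a number of times that grows with the graph. The level-set method of [5] reduces the noise as the cells shrink. In our setting each answer is believed, the noise is the same at all scales, and the errors decide where the next calls are made. The closest phenomenon we know is the noise threshold for searching a tree with faulty advice [6], where the tree is fixed in advance. To our knowledge, the stopping criterion of [1] has not been analysed under noise. Our lower bound concerns that criterion, and not arbitrary learning methods.

Several ideas are borrowed. Tracing forced divisions back along chains comes from the analysis of mesh closure [7]. Section 4 is a Peierls argument based on a theorem of Timár [8]. Lemma 5.5 adapts a recursion used by Gouéré [9] in continuum percolation.

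## 2. Definitions and notations

### 2.1. Problem description

Let $n\ge2$, $\Omega=[0,1)^n$, $\varepsilon=2^{-J}$ with $J\ge1$, and $h=nJ$. We are given a Borel set $V\subseteq\Omega$ and a point $M\in V$, whose answer is known to be $1$.

A *zone* of depth $d\le h$ is a box obtained from $\Omega$ by $d$ halvings, along the coordinates in cyclic order. Zones of depth $h$ are *cells*. Two disjoint zones are *adjacent* if they share a piece of face of dimension $n-1$.

Each zone $P$ carries a point $x_P\in P$, with $x_\Omega=M$. When $P$ is divided, the child containing $x_P$ keeps it. The other child receives a new uniform point $y_P$. Keeping the old point is the reading of [1] under which a known viable point is never lost.

The answer at $y_P$ is $\mathbf 1_V(y_P)$, except that it is flipped with probability $p\le1/2$, independently of everything else. A flipped answer is a *lie*, and $P$ is then called *bad*. We draw the points and answers of the complete tree in advance, so that all trees are defined on one probability space.

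A leaf $P$ is labeled with the answer at $x_P$. A *critical pair* consists of two adjacent leaves with opposite labels. A tree is *resolved* if

- every critical pair consists of two cells, and
- every leaf labeled $1$ that touches the border of $\Omega$ is a cell.

This is the stopping criterion of [1].

### 2.2. Notations

- $g(x)$ is the label of the leaf containing $x$, and $W=\{g=1\}$.
- $N$ is the number of leaves, which is the number of calls if $M$ is counted.
- $\mu$ is Lebesgue measure. Distances and diameters use the supremum norm.
- The *level* of a zone of depth $d$ is $k=\lfloor d/n\rfloor$. Its diameter is $2^{-k}$.
- The cells are extended to a grid $\mathbb Z^n$ covering $\mathbb R^n$. Outside $\Omega$, both $g$ and the answers are $0$.
- $C$ denotes constants depending only on $n$. Constants in $O(\cdot)$ may also depend on $V$ and $M$.
- $p_c(m)$ is the critical probability of site percolation on $\mathbb Z^m$.

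### 2.3. Sketch of the method

Here is the heuristic behind the exponent $2$. A lie is followed down to its cell. The $2n$ adjacent cells must then become leaves, and reaching each of them takes about $n$ new divisions. So one lie produces about $pn^2$ others.

For small $pn^2$, we count chains of lies backwards from a given zone, with a weight that balances the scales. For large $pn^2$, we find a supercritical percolation in $n/2$ of the coordinates. The other $n/2$ coordinates give each site many chances to contain a lie.

## 3. Algorithm

### 3.1. Two division rules

Start from the root. The *original rule* [1] repeats the following step until the tree is resolved: divide every leaf, other than a cell, that belongs to a critical pair or is labeled $1$ and touches the border.

The *frugal rule* changes one thing. A critical pair allows a leaf to be divided only if the other leaf is **at least as deep**. Allowed divisions may be made in any order. If a critical pair does not consist of two cells, then a member of least depth can be divided. So the frugal rule also ends with a resolved tree.

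### 3.2. How labels spread

**Lemma 3.1.** *Consider a resolved tree, and adjacent cells $Q$ and $Q'\subset\Omega$ with $g(Q)=v$. Let $z$ be $x_Z$ or $y_Z$, for a zone $Z\supseteq Q'$. If the answer at $z$ is $v$, then $g(z)=v$. In particular, if the answer at $x_{Q'}$ is $v$, then $g(Q')=v$.*

*Proof.* If $z$ is a point of the tree, it labels the leaf containing it. Otherwise $Z$ is contained in a leaf that is not a cell. This leaf contains $Q'$, and the tree is resolved, so its label is $v$. ∎

## 4. Proof of correctness

For $\rho>0$ let
$$\Theta_1=\{x: d(x,V^{\complement})>\rho\},\qquad \Theta_0=\{x\in\mathbb R^n:d(x,V)>\rho\}.$$
We use the following hypotheses, which hold for a convex body with $M$ in its interior.

- **H1:** $M$ is an interior point of $V$.
- **H2:** There is a constant $A$ such that $\mu\{x\in\Omega:d(x,\partial V)\le r\}\le Ar$ for all $r>0$.
- **H3:** $\Theta_0$ and $\Theta_1$ are path connected for all small $\rho$.

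Components of unions of cells are taken with respect to adjacency.

**Theorem 4.1.** *Assume H1, H3 and $p\le1/(25n^2)$. Let $\rho=2h\varepsilon=2n\varepsilon\log_2(1/\varepsilon)$. With probability $1-O(\varepsilon)$, every resolved tree has these properties:*

1. *for $v\in\{0,1\}$, each component of $\{g\ne v\}$ that meets $\Theta_v$ has diameter at most $\rho$;*
2. *if H2 also holds, then $\mu(V\triangle W)\le A\rho+N\rho^n$.*

We may assume that $\varepsilon$ is small.

### 4.1. Lies form small clusters

A cell $Q$ is *spoiled* if the answer at $x_Q$ is a lie. Given the points, cells are spoiled independently, each with probability at most $p$.

Let $G$ be the graph joining two cells when they belong to a common planar $2\times2$ square of $\mathbb Z^n$. It has degree $2n^2$. A *cluster* is a component of spoiled cells in $G$. A self-avoiding spoiled $G$-path with $j$ steps starts from a given cell with probability at most
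$$p(2n^2p)^j\le p\,10^{-j}.\tag{4.1}$$
So, with probability $1-O(\varepsilon)$, no such path has $h$ steps. We work on this event.

The *hull* $\widehat K$ of a cluster $K$ is the set of cells that cannot reach infinity by a path of adjacent cells avoiding $K$. It contains $K$ and lies in the bounding box of $K$. Let $\partial K$ be the set of cells outside $\widehat K$ that have a $G$-neighbour in $K$. It contains no spoiled cell, and $\widehat K\cup\partial K$ has diameter at most $(h+2)\varepsilon\le\rho$.

By Timár [8, Theorem 4], applied to the pair of graphs $\mathbb Z^n\subset G$, the set $\partial K$ is connected in $\mathbb Z^n$. The hypotheses of that theorem hold because the squares generate the cycle space of $\mathbb Z^n$, are cliques of $G$, and cover its edges.

A cell is *free* if it belongs to no hull. A path of adjacent cells can enter or leave $\widehat K$ only by a step between $\partial K$ and $K$. So an unspoiled path starting at a free cell contains only free cells.

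### 4.2. Each side contains a correct free cell

For $v=0$, any cell far outside $\Omega$ is free, meets $\Theta_0$ and has $g=0$.

For $v=1$, consider the zones $Z\ni M$ with depth between $h/12$ and $h/3$. There are at least $h/4-1$ of them, and by H1 they lie in $\Theta_1$. Their points $y_Z$ are independent and uniform in boxes of volume at least $\varepsilon^{n/3}/2$. Hence they are pairwise more than $10h\varepsilon$ apart, except with probability $O(h^{n+2}\varepsilon^{2n/3})=O(\varepsilon)$.

If a cell $Q$ belongs to a hull $\widehat K$, then both half-lines $Q\pm\mathbb Ne_1$ meet $K$. So for some $0\le j<h$, a self-avoiding spoiled $G$-path with $j$ steps starts from $Q+je_1$. By (4.1), this last event has probability at most $10p/9\le1/90$. It depends only on cells within $2h$ steps of $Q$ in $G$.

Given well separated points $y_Z$, these events are independent for their cells. All of them occur with probability at most $90^{1-h/4}=O(\varepsilon)$. So we may assume that some $y_Z$ lies in a free cell, and hence has answer $1$. Either $Z$ is divided and $y_Z$ labels its own leaf, or $Z$ lies in the leaf of $M$. In both cases $g(y_Z)=1$.

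### 4.3. The true label goes around the clusters

Let $Q$ be a cell meeting $\Theta_v$. By H3, a path of adjacent cells meeting $\Theta_v$ leads to $Q$ from the cell found in Section 4.2. We walk along it, keeping the property that the current cell is free and has $g=v$.

If the next cell is free, its answer is $v$, and Lemma 3.1 applies. Otherwise the path enters a hull $\widehat K$ from a cell of $\partial K$. The set $\partial K$ is connected, unspoiled, and within distance $\rho$ of a point of $\Theta_v$. So all its cells are free and have answer $v$. By Lemma 3.1 they all have $g=v$. If the path later leaves $\widehat K$, it does so through $\partial K$, and we resume from there.

Thus either $g(Q)=v$, or $Q$ lies in a hull $\widehat K$ with $g=v$ on $\partial K$. In the second case, a component of $\{g\neq v\}$ containing $Q$ is confined to $\widehat K$. This proves the first claim.

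Each of these small components is a union of leaves, so there are at most $N$ of them. Points outside $\Theta_0\cup\Theta_1$ are within distance $\rho$ of $\partial V$. This proves the second claim. ∎

## 5. Complexity

### 5.1. Below the threshold

**Theorem 5.1.** *Assume H2 and $p\le1/(25n^2)$. Under the frugal rule, in any order,*
$$\mathbf E N\le 1+C_*\,nA\,\varepsilon^{1-n},$$
*where $C_*$ is an absolute constant. If H1 and H3 also hold, then $\mathbf E\mu(V\triangle W)=O(\varepsilon\log^n(1/\varepsilon))$.*

In this subsection all zones other than leaves have depth less than $h$. For a zone $Q$, let $Q^+$ be the union of $Q$ and the adjacent zones of the same depth. For $P$ of depth $a$ and $Q$ of depth $d$, write $P\to Q$ if $P$ is bad and

- either $a<d$ and $y_P\in Q^+$,
- or $a\ge d$ and $P$ is adjacent to $Q$.

A *chain of length $t$* is a sequence $P_0\to\dots\to P_t$ of distinct zones. Put
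$$u(d)=2^{-d+d/(2n)},\qquad\theta=22/25.$$

**Lemma 5.2.** *Let $p\le 1/(25n^2)$ and let $Q$ have depth $d$. The expected number of chains of length $t$ that start at depth $a$ and end at $Q$ is at most $\theta^t\,u(d)/u(a)$.*

*Proof.* For $P$ of depth $a$ and $Q$ of depth $d$, define
$$w(P,Q)=\begin{cases}2p\,\mu(P\cap Q^+)/\mu(P)&\text{if }a<d,\\ p\cdot\mathbf 1\{P\text{ is adjacent to }Q\}&\text{if }a\ge d.\end{cases}$$
Reveal the points by increasing depth. Each $y_P$ is then conditionally uniform on one half of $P$. The lies are independent of the points. So a given sequence of distinct zones is a chain with probability at most $\prod_i w(P_i,P_{i+1})$.

Fix $Q$. The zones of depth $d-r$, with $r\ge1$, have total weight at most $2p(2n+1)2^{-r}$.

Now consider depth $d+r$, where $r=kn+s\ge0$ and $0\le s<n$. Compared with $Q$, such a zone has $s$ sides shrunk by $2^{-k-1}$ and the others by $2^{-k}$. The number of these zones adjacent to $Q$ is therefore at most
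$$2\cdot2^{r-k}(n-s/2)\le2.2\,n\,2^{r-r/n}.$$
Here we used $(1-x/2)2^x\le1.1$ on $[0,1]$.

Let $\sigma=\sum_{r\ge1}2^{-r/(2n)}\le 2n/\ln2\le2.9n$. Summing over all depths gives
$$\sum_Pw(P,Q)\frac{u(\operatorname{depth}P)}{u(d)}\le p\big[(4n+2)\sigma+2.2n(1+\sigma)\big]\le p(18n^2+8n)\le22pn^2\le\theta .$$
Iterating this inequality $t$ times proves the lemma. ∎

*Proof of Theorem 5.1.* Call $Q$ *near* if $d(Q,\partial V)\le\operatorname{diam}Q$.

*Every divided zone ends a chain that starts at a near zone.* Suppose that $Q$, of depth $d$, is divided because of a critical partner $B$. Then $B\subset Q^+$. If neither label is a lie, the connected set $\overline Q\cup\overline B$ meets $\partial V$, and $Q$ is near.

Otherwise one label comes from a lie $y_P$, where $P$ is an ancestor of $Q$ or $B$ that was divided earlier. If $P$ has depth less than $d$, we use $y_P\in Q^+$. If not, $P$ is an ancestor of $B$ adjacent to $Q$. In both cases $P\to Q$.

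Similarly, if $Q$ is divided because it touches the border, then either $\overline Q$ meets $\partial V$ or the label of $Q$ is a lie. Going back in time produces the chain.

*Shortening the chain.* We have $d(P_i,P_{i+1})\le\operatorname{diam}P_{i+1}$ along a chain. So every point of $Q$ is within distance $2\sum_j\nu_j2^{-j}$ of $\partial V$, where $\nu_j$ counts the zones of level $j$ in the chain.

Choose $k$ maximizing $\nu_k2^{-k/2}$, and call the maximum $\beta$. The smallest level $k_0$ in the chain satisfies $2^{-k_0/2}\le\beta$. Hence
$$\sum_j\nu_j2^{-j}\le\beta\sum_{j\ge k_0}2^{-j/2}\le4\beta^2=4\nu_k^2\,2^{-k}.$$
Discard the part of the chain before its first zone of level $k$. Let $a$ be the depth of that zone and $t$ the remaining length. Then $\nu_k\le t+1$ and $2^{-k}\le2\cdot2^{-a/n}$.

So, for some $a$ and $t$, the zone $Q$ ends a chain of length $t$ starting at depth $a$, and all of $Q$ is within distance $16(t+1)^22^{-a/n}$ of $\partial V$.

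*Counting.* By H2, at most $16A(t+1)^22^{d-a/n}$ zones of depth $d$ satisfy this distance condition. The number of divisions is $N-1$, so Lemma 5.2 gives
$$\mathbf EN-1\le16A\sum_{t\ge0}(t+1)^2\theta^t\ \sum_{d<h}2^{d/(2n)}\ \sum_{a<h}2^{a(1-3/(2n))}.$$
The first sum is an absolute constant. The second is at most $2.9n\,2^{h/(2n)}$. The third is at most $6\cdot2^{h(1-3/(2n))}$, since $n\ge2$. As $2^{h(1-1/n)}=\varepsilon^{1-n}$, the bound on $\mathbf EN$ follows. Theorem 4.1 then gives the bound on the volume. ∎

### 5.2. Above the threshold

**Theorem 5.3.** *Assume H1, $n\ge3$ and $p\le1/2$. Suppose that for some $m\in\{2,\dots,n\}$,*
$$q:=1-(1-p)^{n-m+1}>p_c(m).\tag{5.1}$$
*Then there is $c>0$ such that, for all small $\varepsilon$,*
$$\mathbf E\min N\ge c\,\varepsilon^{-n},\qquad \mathbf E\min\mu(V\setminus W)\ge c,$$
*where the minima are over all resolved trees. For each $\lambda>2$ and all large $n$, condition (5.1) holds for some $m$ whenever $p\ge\lambda/n^2$.*

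We use three facts about site percolation.

- **P1:** $p_c(m)\sim1/(2m)$ as $m\to\infty$ [10].
- **P2:** $p_c(n)<1/2$ for $n\ge3$ [11].
- **P3:** At any parameter above $p_c(n)$, the open cluster of the origin inside $\{-L,\dots,L\}^n$ has expected size at least a positive constant times $L^n$. This is a standard consequence of [12]; see also [13].

*Proof.* For the last assertion take $m=\lfloor n/2\rfloor$. At $p=\lambda/n^2$ we have $q\sim\lambda/(2n)$, while $p_c(m)\sim1/n$ by P1. Also $q$ increases with $p$.

*Marks.* Mark each point $y_P\in V$ whose answer is a lie. Mark each point $y_P\notin V$ whose answer is true, with independent probability $p/(1-p)$. Given the points, the marks are independent with probability $p$. Every marked point has answer $0$.

*An exploration that does not depend on the tree.* Call the zones of depth $h-n+m$ *sites*. A site has width $\varepsilon$ in the first $m$ directions and $2\varepsilon$ in the others. Sites with the same last $n-m$ coordinates form a *slice*, which is a copy of $\{1,\dots,2^J\}^m$.

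We build a set of cells called *witnesses*, starting from the empty set. Repeat the following as long as possible, making choices in a fixed order.

1. Take an untested site $S$ and a cell $Q'\subseteq S$ that is adjacent, in one of the first $m$ directions, to a witness or to a cell outside $\Omega$.
2. Test $S$ by examining $x_S$ and the points $y_Z$ with $Q'\subsetneq Z\subseteq S$. These are $n-m+1$ distinct points of $S$.
3. If one of them is marked, the test succeeds, and the cell of one marked point becomes a witness.

The site containing $M$ is declared to fail. By Lemma 3.1 and induction, **every witness has $g=0$ in every resolved tree**.

Different tests examine disjoint sets of marks. So each test, apart from the exceptional one, succeeds with conditional probability $q$. Since sites have width $\varepsilon$ in the first $m$ directions, a witness touches all neighbouring sites in its slice.

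The exploration is thus the usual cluster exploration of site percolation with parameter $q$, with one site forced closed. The sites containing a witness have the law of those joined to the border of their slice by an open path.

*Witnesses are spread over the whole space.* Fix a power of two $L\ge2$, and cut $\Omega$ into dyadic *blocks* of side $L\varepsilon$. Call a block *clean* if it contains no witness.

Let $\delta(L)$ be the probability that $\{1,\dots,L\}^m$ meets no infinite open cluster in $\mathbb Z^m$. By (5.1), $\delta(L)\to0$ as $L\to\infty$. Forcing one site closed multiplies a probability by at most $1/(1-q)$. So each block is clean with probability at most $\delta(L)/(1-q)$.

A leaf labeled $1$ is either contained in a block or is a union of clean blocks. Hence every resolved tree satisfies
$$\mu(W)\le\mu(\text{union of the clean blocks})+(L\varepsilon)^nN.\tag{5.2}$$

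*The set $W$ cannot be small.* By H1, $V$ contains a cube of cells, centred at the cell of $M$, whose side is bounded below independently of $\varepsilon$. Let $D$ be the union of the cells joined to the centre by unspoiled paths in this cube. Lemma 3.1 gives $D\subseteq W$ for every resolved tree. Since $1-p\ge1/2$, facts P2 and P3 give $\mathbf E\mu(D)\ge c_1$, with $c_1\in(0,1]$ independent of $\varepsilon$.

Choose $L$ with $\delta(L)/(1-q)\le c_1/2$. Then (5.2) yields
$$\mathbf E\min N\ge \tfrac12c_1L^{-n}\varepsilon^{-n}.$$
Finally, a positive proportion of the blocks lie in $V$. Each contains a witness with probability at least $1/2$, and that witness contributes $\varepsilon^n$ to $\mu(V\setminus W)$. This proves the second bound. ∎

### 5.3. The original rule

Under the original rule, one large zone with a wrong label can cause the division of many small leaves along its faces. Lemma 5.2 does not cover this effect, and we obtain a weaker bound.

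**Theorem 5.4.** *There are $p_0>0$ and $C$, depending only on $n$, such that under H2 and for $p\le p_0$ the original rule satisfies*
$$\mathbf EN\le CA\,\varepsilon^{1-n-Cp}\log(1/\varepsilon).$$
*If H1 and H3 also hold, then $\mathbf E\mu(V\triangle W)\to0$.*

We condition on the points throughout. We use the BK inequality [14]: for independent bits, the probability that increasing events occur with disjoint certificates is at most the product of their probabilities.

A *$k$-path* is a sequence of distinct bad zones of level at least $k$ in which consecutive closures meet. Its diameter is that of the union of its zones. Let $\pi_k(r)$ be the supremum over $x$ of the probability that some $k$-path of diameter at least $r2^{-k}$ has its first zone within distance $r2^{-k}$ of $x$.

**Lemma 5.5.** *If $p$ is small enough in terms of $n$, then $\pi_k(4^i)\le2^{-2^i}$ for all $k,i\ge0$.*

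*Proof.* Measure lengths in units of $2^{-k}$, and let $r\ge1$. Take a path counted by $\pi_k(4r)$. Its shortest initial part of diameter at least $r$ has diameter at most $2r$. So the remainder also has diameter at least $r$. Both parts start within distance $6r$ of $x$, and this ball is covered by $6^n$ balls of radius $r$. By BK,
$$\pi_k(4r)\le36^n\pi_k(r)^2.\tag{5.3}$$

Now take a path counted by $\pi_k(1)$, and its shortest initial part of diameter at least $1$. All zones of this part are within distance $2$ of $x$. At most $C_0=C_0(n)$ zones of level $k$ or $k+1$ are that close to $x$. If none of them is bad, the part is counted by $\pi_{k+2}(4)$. Therefore
$$\pi_k(1)\le C_0p+36^n\pi_{k+2}(1)^2.$$
We have $\pi_k=0$ for $k\ge J$. If $4\cdot36^nC_0p\le1$, downward induction gives $\pi_k(1)\le2C_0p$, so $36^n\pi_k(1)\le1/2$. Now iterate (5.3). ∎

*Proof of Theorem 5.4.* Let $\Sigma_V$ be the union of the boundaries of the zones whose closure meets $\partial V$. Let $\Sigma_P\subseteq\overline P$ be the union of the boundaries of the zones $B\subsetneq P$ containing $y_P$.

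If $Q$ is divided, then $\overline Q$ meets $\Sigma_V$, or it meets $\Sigma_P$ for a bad zone $P$ divided earlier. This follows as in Section 5.1, according to whether the labels involved are true. Going back in time, we obtain the following increasing event $E(Q)$. There is a possibly empty sequence of distinct bad zones $P_1,\dots,P_t$ such that the closures of $P_1,\dots,P_t,Q$ meet $\Sigma_V,\Sigma_{P_1},\dots,\Sigma_{P_t}$ respectively.

Let $n_k(\Sigma)$ count the closed dyadic cubes of side $2^{-k}$ in $\overline\Omega$ that meet $\Sigma$. The boundary of a zone of level $i\le k$ meets at most $C2^{(k-i)(n-1)}$ of them. By H2, at most $CA2^{i(n-1)}$ zones of level $i$ have closures meeting $\partial V$. Deeper zones are accounted for by their ancestors of depth $kn$. Summing over $i$ gives
$$n_k(\Sigma_V)\le CA(k+1)2^{k(n-1)},\qquad n_k(\Sigma_P)\le C2^{(k-j)(n-1)}\quad\text{for $P$ of level }j<k.$$

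Say that $Q$, of level $k$, is *linked* to $\Sigma$ if $\overline Q$ meets $\Sigma$, or if a $k$-path starts by touching $\Sigma$ and ends by touching $Q$. By Lemma 5.5, the expected number of zones of level $k$ linked to $\Sigma$ is at most
$$C\,n_k(\Sigma)\Big(1+\sum_{i\ge0}4^{in}2^{-2^i}\Big)\le C\,n_k(\Sigma).$$

Suppose $E(Q)$ holds, with $Q$ of level $k$. If no $P_i$ has level less than $k$, then $Q$ is linked to $\Sigma_V$. Otherwise let $P$ be the last $P_i$ that does. Three events then have disjoint certificates: $E(P)$ holds, $P$ is bad, and $Q$ is linked to $\Sigma_P$.

Put $Y_k=2^{-k(n-1)}\sum_Q\mathbf P(E(Q))$, the sum being over zones of level $k<J$. By BK,
$$Y_k\le CAJ+Cp\sum_{j<k}Y_j,\qquad\text{so}\qquad Y_k\le CAJ(1+Cp)^k.$$
Summing $2^{k(n-1)}Y_k$ over $k<J$ bounds the expected number of divisions as claimed. After decreasing $p_0$ so that $Cp_0<1$ and $p_0\le1/(25n^2)$, Theorem 4.1 gives the convergence. ∎

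### 5.4. Discussion

Theorems 5.1 and 5.3 describe opposite behaviours at error rates that differ by an asymptotic factor of $50$. In the first, noise does not change the order $\varepsilon^{1-n}$ of the cost, and the logarithm in the noiseless bound of [1] is absent. In the second, a positive fraction of the grid must be sampled, even by someone who knows all the answers in advance.

The second regime occurs at modest error rates. With the numerical value $p_c(6)\approx0.109$ [15], condition (5.1) holds in dimension $10$ once $p$ exceeds about $2.3\%$. In every dimension $n\ge3$, it holds for $p$ close to $1/2$, by P2 with $m=n$.

False positives play no role in the proof of Theorem 5.3. An oracle that only misses viable points, each independently with probability $p$, fails in the same way.

## 6. Application to repeated calls

Suppose that independent calls at the same point are possible, each wrong with a fixed probability $\eta\in(0,1/2)$. We may replace each answer by the majority of an odd number $r$ of calls. Let
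$$r_n=\frac{4\ln n}{\ln\frac1{4\eta(1-\eta)}}.$$

**Proposition 6.1.** *Fix $\eta$ and $\delta\in(0,1)$. Let $n$ be large enough, and assume H1–H3.*

1. *If $r\ge(1+\delta)r_n$, the frugal rule makes $O(r\varepsilon^{1-n})$ calls on average, and $\mathbf E\mu(V\triangle W)\to0$.*
2. *If $r\le(1-\delta)r_n$, every rule that ends with a resolved tree makes $\Omega(\varepsilon^{-n})$ calls on average, and $\mathbf E\mu(V\triangle W)$ stays bounded away from $0$.*

*Proof.* The error rate $p_r$ of the majority decreases with odd $r$. By the Chernoff bound and Stirling's formula, $p_r=(4\eta(1-\eta))^{r/2+o(r)}$. So for large $n$ we have $p_r\le1/(25n^2)$ in the first case and $p_r\ge3/n^2$ in the second. Apply Theorems 5.1 and 5.3. ∎

The number of repetitions needed thus grows with the dimension and does not depend on the precision.

## 7. Conclusion and perspectives

For regular sets in high dimension, the stopping criterion of [1] can tolerate an error rate of order $n^{-2}$ and no more. Below that order, the frugal rule peels the potato at the cost of its skin, leaving small bad spots inside. Above it, the spots spread from the border through the whole search space, whatever the order of the cuts.

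The following questions remain open:

- whether the original rule also tolerates an error rate of order $n^{-2}$, and whether the factor $\varepsilon^{-Cp}$ in Theorem 5.4 can be removed;
- whether there is a sharp constant between $1/25$ and $2$;
- what happens for large $p$ in dimension $2$, which Theorem 5.3 does not cover.
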